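# Opportunistic Spectrum Access: One Policy Is Order-Optimal for Every File Size and Deadline on Independent Two-State Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In opportunistic spectrum access (OSA) over channels with unequal rates, the best sensing policy depends on both the file size and the deadline. We show that, up to a constant slowdown, one policy suffices. The channels are independent, stationary two-state Markov chains with arbitrary known rates and with correlations of either sign. One channel is sensed per slot, without error. For each $\varepsilon\in(0,1]$ we construct an efficient policy that is told neither the file size nor the deadline. For every file size and every $t$, the probability that it needs more than $Ct$ slots is at most $1+\varepsilon$ times the least probability with which any policy needs more than $t$ slots, plus $\exp(-2^{2^t})$. The constant $C=O(\varepsilon^{-2})$ is large, but it does not depend on the channels or their number. The same policy is therefore within a constant factor of optimal for each moment of the transfer time in slots, and for effective capacity at every exponent. A variant, not claimed to be efficient, also attains the maximum throughput exactly. Conversely, $C$ must grow as $\varepsilon\to0$, the additive term cannot decay faster than triply exponentially, and independence across channels cannot be dropped.

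## I. Introduction

In the OSA model, a secondary user (SU) senses licensed channels and transmits when their primary users are absent. Most of the theory concerns long-term throughput. For identical, positively correlated Markov channels, myopic sensing is optimal [3]. For heterogeneous channels, Whittle's index is known in closed form [4], and Guha, Munagala and Shi [5] gave a $(2+\varepsilon)$-approximation under positive correlation.

Hu, Doshi and Eun [1] observed that throughput can be the wrong objective for a single file. Even on Bernoulli channels, the policy with the least expected transfer time changes with the file size. They asked for policies that can be reused across file sizes with a performance guarantee, and they left heterogeneous Markov channels as future work. Their later paper [2] computes the expected transfer time on each fixed Markov channel.

Low-latency applications need more than a small mean. They specify a deadline and a small probability of missing it. In the large-buffer limit, such requirements are measured by effective capacity [6], for which Chen, Tong and Zhao [7] found an optimal policy on identical channels. Outside OSA, the closest results compare the non-completion probabilities of greedy and optimal policies in stochastic covering [8], [9]. In particular, Al-Thani, Cui and Nagarajan [9] approximate all moments with one policy. There the target is known, the items do not change with time, and the loss is logarithmic in the target.

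Unequal rates put the possible objectives in conflict. A small file with a strict reliability requirement calls for a dependable channel of low rate. A large file may call for a high-rate channel that is seldom available. The number of intermediate regimes is unbounded, so sharing time equally among them loses an unbounded factor. Channel memory adds a second obstacle. On slowly varying channels, running longer barely reduces the miss probability. A constant-factor error in its *exponent* therefore cannot be repaired by a constant slowdown.

In this paper we overcome both obstacles for independent, stationary two-state Markov channels with known parameters. After a constant slowdown, one efficient policy matches the optimal miss probability within a factor $1+\varepsilon$ and a triply exponentially small additive term. This holds for all file sizes and deadlines at once. The benchmark is the unrestricted adaptive optimum, chosen separately for each size and deadline. We also show that some throughput-maximizing policy has such a guarantee, which complements the negative answer in [1]. Our constants are far too large for deployment, and the contribution is that they do not depend on the instance.

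The construction uses several known ideas. Running with growing time budgets is standard; see, e.g., [10]. Our level search combines an up-and-down rule resembling automatic rate fallback [11] with weighted-median search under erroneous answers [12], [13]. Our linear test is related to the relaxation in [5], with rewards truncated as in stochastic knapsack [14]. Staying on a channel while it remains available also appears in [3], [5]. What is new is a lower bound on the miss probability of every policy, together with a way to attain it at all rate thresholds simultaneously.

Section II gives the model and Section III the main results. Section IV constructs and analyzes the policy. Section V treats computation and the limits of the guarantee. All proofs are in the appendices.

## II. Model Description

### A. The OSA Model

Time is divided into slots. Channel $i\in\{1,\dots,N\}$ carries $r_i>0$ bits in a slot in which it is *available*, and none when it is *busy*. It moves from busy to available with probability $a_i\in(0,1)$ and from available to busy with probability $b_i\in(0,1)$. The chains are independent, stationary and unaffected by the SU, which knows their parameters. Write

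$$p_i=\frac{a_i}{a_i+b_i},\qquad \lambda_i=1-a_i-b_i .$$

The Bernoulli model of [1] corresponds to $\lambda_i=0$. We also use

$$\gamma_i=\min\{1,a_i+b_i\},\qquad q_i=\frac{a_i}{\gamma_i},\qquad v_i=\frac{r_i}{\gamma_i},$$

$$h_i=-\ln(1-q_i),\qquad \eta_i=-\ln(1-a_i).$$

Thus $q_i=p_i$ if $\lambda_i\ge0$, and $q_i=a_i\ge p_i$ if $\lambda_i\le0$. On the scale of log-probabilities, $h_i$ bounds the cost of finding the channel busy once, and $\eta_i$ is the cost of its staying busy for one more slot.

### B. Policies for File Transfer

In each slot, a *policy* either waits or senses one channel. It learns that channel's state and transmits if the channel is available. It may use all its past observations and private randomness. Let $S_\pi(t)$ be the number of bits that policy $\pi$ delivers in $t$ slots. Define

$$T(\pi,F)=\min\{t:S_\pi(t)\ge F\},\qquad \delta^*(F,t)=\inf_\pi P[T(\pi,F)>t].\tag{1}$$

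We count whole slots, so $T$ is the transfer time of [1] rounded up. The minimizer in (1) may depend on $F$ and $t$.

Given a policy's observations, channel $i$ is available with probability $p_i$ if it has never been sensed. If it was last sensed $\tau$ slots ago, this probability is $p_i(1-\lambda_i^\tau)$ after a busy observation and $p_i+(1-p_i)\lambda_i^\tau$ after an available one. When $\lambda_i\le0$, all three are at most $a_i$. We record three consequences.

- **(B1)** The probability is at most $q_i$ if the channel is unsensed or was last seen busy. Otherwise it is at most $q_i+1-\gamma_i$.
- **(B2)** If $\lambda_i>0$ and the channel is unsensed or was last seen available, the probability is at least $p_i$.
- **(B3)** A *look* senses a channel and, if it is busy, senses it again in the next slot. A look begun at least $\tau\ge1$ slots after the last sensing finds the channel available with probability at least $q_i(1-(1-\gamma_i)^\tau)$. For an unsensed channel we take $\tau=\infty$.

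For $\lambda_i\le0$, (B3) holds because the second sensing succeeds with probability $a_i=q_i$.

## III. Universal Policy

Throughout, $\zeta(t)=\exp(-2^{2^t})$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there is an integer $C=O(\varepsilon^{-2})$, depending only on $\varepsilon$, with the following property. For any channels as in Section II, the policy $U$ of Algorithm 1 satisfies*

$$P[T(U,F)>Ct]\le(1+\varepsilon)\,\delta^*(F,t)+\zeta(t)\tag{2}$$

*for all $F>0$ and all integers $t\ge1$. The policy depends only on $\varepsilon$ and the channel parameters.*

*Proof:* See Appendix E.

The additive term matters only when some channel is extremely reliable. Suppose that all $q_i\le1-c$. Then (B1) gives $\delta^*(F,t)\ge c^t$. Choose an integer $t_0=t_0(c,\varepsilon)$ with $\zeta(t_0t)\le\varepsilon c^t$ for all $t\ge1$. Applying (2) at $t_0t$ gives $P[T(U,F)>Ct_0t]\le(1+2\varepsilon)\delta^*(F,t)$.

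Since (2) compares whole distributions, it covers the usual delay criteria together. For $\theta>0$, define the effective capacity

$$\mathrm{EC}_\pi(\theta)=\liminf_{t\to\infty}\frac{-1}{\theta t}\ln \mathbb E\,e^{-\theta S_\pi(t)}.$$

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold for every $F>0$ and every policy $\pi$.*

1. *For every $m\ge1$, $\mathbb E[T(U,F)^m]\le c\,\mathbb E[T(\pi,F)^m]$, where $c$ depends only on $m$ and $\varepsilon$.*
2. *If $\pi$ misses deadline $t$ with probability at most $\delta\in(0,1/3)$, then $U$ misses the deadline $C\max\{t,\lceil\log_2\log_2\ln\frac1{\varepsilon\delta}\rceil\}$ with probability at most $(1+2\varepsilon)\delta$.*
3. *For every $\theta>0$, $\mathrm{EC}_U(\theta)\ge \mathrm{EC}_\pi(\theta)/C$.*

*Proof:* See Appendix E.

The guarantee need not cost any long-term throughput. Let $g^*=\sup_\pi\limsup_{t}\mathbb E[S_\pi(t)]/t$.

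**Theorem 3.3.** *In the setting of Theorem 3.1, there is a policy $U^*$ with $\mathbb E[S_{U^*}(t)]/t\to g^*$ that satisfies (2), with $2C$ in place of $C$, for all $F$ and $t$.*

*Proof:* See Appendix F.

The policy $U^*$ uses exact finite-horizon optima, so Theorem 3.3 is an existence result.

## IV. Construction of the Universal Policy

### A. Slow and Fast Channels

The policy runs one *block* for each $t=1,2,4,\dots$. No block uses observations from an earlier one. Let $\beta$ be the power of two in $(\varepsilon/128,\varepsilon/64]$; powers of two may have negative exponents. For block $t$, put

$$L=t/\beta,\qquad R=2^{12}L,\qquad D=8R,\qquad M=D/\beta.$$

Let $J=\min\{2^t,J_0\}$, where $J_0$ is the least nonnegative integer with $2^{J_0}>\max_i h_i$. Consequently,

$$h_i\ge2^J\text{ for some }i\quad\Longrightarrow\quad J=2^t.\tag{3}$$

Channel $i$ is *slow* if $D\eta_i\le h_i$, and *fast* otherwise. These words describe how quickly its state changes, and not its rate. A slow channel has $h_i>\eta_i$, hence $\lambda_i>0$ and $q_i=p_i$.

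On fast channels, extra time can make up for a constant loss in the exponent of the miss probability. On slow channels it cannot, and we must match the exponent up to an additive $O(\beta)$.

### B. Searching over Levels

Both kinds of channel are used through *trials*. A trial has an integer *level* $j$ and a *scale* $\ell_j=\max\{1,2^{-j}\}$, and it is either *won* or *lost*. Informally, a trial at level $j$ aims at the highest rate whose failure exponent is about $2^j$ per slot. Lower levels are more ambitious.

Let $K\ge2$ be a power of two. Let $n$ be a multiple of $K$ with $n\ge8K$ and $n\ge8\log_2(J+1)$. The procedure $\mathrm{Search}(K,n)$ has two phases.

*Staircase phase.* This phase uses levels $-\log_2K,\dots,-1$. Start at scale $K$. Double the scale after a win and halve it after a loss, keeping it within $[2,K]$. Stop once the scales of the trials sum to at least $n$. That sum is less than $n+K$.

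*Bisection phase.* This phase uses levels $0,\dots,J$, each with initial weight 1, and makes $n$ trials. Each trial is at a weighted median $j$: the levels $\le j$ carry at least half the weight, and so do the levels $\ge j$. After a win, halve the weights of all levels $\ge j$. After a loss, halve those of all levels $\le j$.

Fix a level $k$ and consider the phase that contains it. Let $W_k$ be the total scale of its won trials at levels $\le k$. Let $X_k$ be the total scale of its lost trials at levels $\ge k$.

**Lemma 4.1.** *For every sequence of outcomes and every level $k$, $W_k+X_k\ge n/4$. A staircase phase with $m$ losses has at most $2m+n/K$ trials.*

*Proof:* See Appendix A.

This lemma is the reason that the policy need not know $F$. For the level $k$ suited to $F$, a large $W_k$ completes the file and a large $X_k$ is improbable.

### C. Trials on Slow Channels

The *slow part* of a block has five consecutive *rounds* of $R$ slots. Each round ignores earlier observations, declares all slow channels *alive*, and runs $\mathrm{Search}(L,32L)$.

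A trial at level $j$ lasts $40\ell_j$ slots. In each slot the SU senses the highest-rate alive slow channel with $h_i\ge2^j$, breaking ties by index. It waits if there is none. A channel that is found busy *dies* for the rest of the round. The trial is lost if at least $20\ell_j$ channels die during it, and won otherwise. The search takes at most $40\cdot65L<R$ slots, and the SU waits out the round.

### D. Trials on Fast Channels

Call a vector $x$ *admissible* if $0\le x_i\le\gamma_i$ and $\sum_ix_i\le1$. A rate $\rho>0$ is *feasible at level* $j<0$ if some admissible $x$, supported on the fast channels with $r_i\ge\rho$, satisfies

$$\sum_i x_iq_i\min\{\ell_j,\,v_i/\rho\}\ge1.\tag{4}$$

It is *feasible at level* $j\ge0$ if

$$\sum_{i\in\mathcal E_j(\rho)}\eta_i\ge2^j,\quad\text{where }\ \mathcal E_j(\rho)=\{i\text{ fast}:r_i\ge\rho,\ h_i\ge2^j\}.\tag{5}$$

Within each phase, a rate that is feasible at one level is feasible at all lower levels. Let $\rho_j$ be the largest power of two that is feasible at level $j$. If there is none, a trial at level $j$ waits for one slot and counts as won. Otherwise it proceeds as follows.

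*Level $j<0$.* Fix an $x$ that satisfies (4) for $\rho_j$. The trial consists of $64\ell_j$ *ticks* and is won if it meets a *quota* of $\rho_j\ell_j$ bits. Each tick begins with one waiting slot. Each channel $i$ then *rings* independently with probability $x_i$, and the SU *visits* the ringing channels in order of index. A visit is a look, followed, if the look succeeds, by sensing the same channel until it is found busy. Once the quota is met, the current visit ends and the trial's remaining visits are skipped.

*Level $j\ge0$.* The trial consists of 1024 looks and is won if any of them succeeds. Number the looks of the phase consecutively. Let $\tau_i$ be the number of the current look minus that of the last look at channel $i$, with $\tau_i=\infty$ if there was none. Each look goes to the channel of $\mathcal E_j(\rho_j)$ that maximizes $\eta_i\tau_i$, with ties broken by index.

The *fast part* of a block runs $\mathrm{Search}(M,n)$ with $n=8M$. Its staircase phase is given exactly $500n$ slots and is cut off if necessary. Its bisection phase is given exactly $2048n$ slots. The slow and fast parts together fit in $Bt$ slots, where $B=2^{30}/\beta^2$.

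> **Algorithm 1: Universal policy $U$**
>
> For $t=1,2,4,\dots$:
> 1. Classify the channels as slow or fast, and compute the rates $\rho_j$.
> 2. Run the five rounds of the slow part.
> 3. Run the fast part.
> 4. Wait until the block has lasted $Bt$ slots.

### E. Performance Analysis

Fix a block $t$ and a file size $F$. The following quantities appear only in the analysis. Let $\rho$ be the least power of two with $\rho L\ge F$, so that $\rho t<2\beta F$. Call channel $i$ *high* if $r_i\ge\rho$.

Among all sets of at most $t$ slow high channels, let $A$ maximize $\sum_{i\in A}(h_i+t\eta_i)$. Let $k^*$ be the largest level in $\{-\log_2M,\dots,J\}$ at which $\rho$ is feasible. If there is none, put $k^*=-\log_2M-1$. Define

$$H_s=\sum_{i\in A}(h_i+t\eta_i),\qquad H_f=6D\,2^{k^*}.$$

These two exponents limit every policy.

**Proposition 4.2.** *If $k^*<J$, then $\delta^*(F,t)\ge(1-4\beta)\,e^{-H_s-H_f}$.*

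*Proof:* See Appendix B.

The two parts of the block attain them without knowing $\rho$, $A$ or $k^*$.

**Proposition 4.3.** *The slow part delivers fewer than $F$ bits with probability at most $e^{10\beta-H_s}+\zeta(t)$.*

*Proof:* See Appendix C.

**Proposition 4.4.** *The fast part delivers fewer than $F$ bits with probability at most $e^{3\beta-H_f}$ if $k^*<J$, and at most $\zeta(t)$ if $k^*=J$.*

*Proof:* See Appendix D.

The two parts use disjoint sets of independent channels, so their failure probabilities multiply. This yields Theorem 3.1.

## V. Practical Considerations

### A. Computational Cost

We count arithmetic operations, logarithms and Bernoulli draws at unit cost. For given $\rho$ and $j$, test (4) is a fractional knapsack problem, solved by sorting. Neither (4) nor (5) depends on $\rho$ once $\rho\le r_{\min}/M$, and both fail for $\rho>r_{\max}$. Preparing a block therefore takes

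$$O\big((J+\log M)\cdot\log(Mr_{\max}/r_{\min})\cdot N\log(2N)\big)$$

operations. Each slot then takes $O(N+J)$ operations. Nothing is recomputed when the file size changes.

The proof gives $C\le2^{46}/\varepsilon^2$. We have not tried to optimize this constant, and we make no claim about performance at realistic parameter values.

### B. Limits of the Guarantee

The next theorem shows that the form of (2) is forced, even with unlimited computation.

**Theorem 5.1.** *Let $C$ and $n$ be positive integers.*

1. *There are independent Bernoulli channels on which no policy satisfies (2) for all $F$ and $t$, with this $C$ and $\varepsilon=2^{-8C-3}$.*
2. *There are independent Bernoulli channels on which, for every policy $\pi$, some $F$ has $P[T(\pi,F)>n]\ge2\delta^*(F,1)+\zeta(3n)$.*
3. *There are jointly stationary but dependent channels, each a two-state Markov chain as in Section II, on which no policy satisfies (2) for all $F$ and $t$, with this $C$ and $\varepsilon=1$.*

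*Proof:* See Appendix G.

By part 1, the slowdown must be $\Omega(\log(1/\varepsilon))$. By part 2 with $n=Ct$, the term $\zeta(t)$ in (2) cannot be replaced by anything smaller than $\zeta(3Ct)$. By part 3, no argument that uses only stationarity and doubling can prove Theorem 3.1.

## VI. Conclusion and Future Work

On independent, stationary two-state Markov channels with known parameters, one policy nearly matches the optimal miss probability for every file size and deadline, after a constant slowdown. This is compatible with maximum throughput. The best slowdown lies between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-2})$, and closing this gap is open. So are obtaining a constant of practical size and treating independent channels with more than two states.

## References

[1] J. Hu, V. Doshi, and D. Y. Eun, "Opportunistic spectrum access: Does maximizing throughput minimize file transfer time?" arXiv:2109.11624, 2021.

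[2] J. Hu, V. Doshi, and D. Y. Eun, "Minimizing file transfer time in opportunistic spectrum access model," arXiv:2210.02557, 2022.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[6] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, 2003.

[7] S. Chen, L. Tong, and Q. Zhao, "Delay optimal multichannel opportunistic access," arXiv:1108.0128, 2011.

[8] S. Im, V. Nagarajan, and R. van der Zwaan, "Minimum latency submodular cover," *ACM Trans. Algorithms*, vol. 13, 2016.

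[9] H. Al-Thani, Y. Cui, and V. Nagarajan, "Minimum cost adaptive submodular cover," arXiv:2208.08351.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, 1993.

[11] A. Kamerman and L. Monteban, "WaveLAN-II: A high-performance wireless LAN for the unlicensed band," *Bell Labs Tech. J.*, vol. 2, 1997.

[12] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. Syst. Sci.*, vol. 20, 1980.

[13] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal, "Deterministic and probabilistic binary search in graphs," in *Proc. ACM STOC*, 2016.

[14] B. C. Dean, M. X. Goemans, and J. Vondrák, "Approximating the stochastic knapsack problem: The benefit of adaptivity," *Math. Oper. Res.*, vol. 33, 2008.

## Appendix A: Proof of Lemma 4.1

The staircase starts at its largest scale. Moves between scales $2\ell$ and $\ell$ therefore alternate, beginning with a downward move. Hence, for $2\le\ell<K$,

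$$\#\{\text{wins at }\ell\}\le\#\{\text{losses at }2\ell\}\le\#\{\text{wins at }\ell\}+1.$$

For $k<0$, the losses at scales above $\ell_k$ thus have total scale at most $2W_k+2K$. The wins at scales below $\ell_k$ have total scale at most $X_k/2$. All other trials are counted in $W_k$ or $X_k$, so

$$n\le3W_k+\tfrac32X_k+2K.$$

Since $2K\le n/4$, this gives $W_k+X_k\ge n/4$. With $m$ losses there are at most $m$ wins below scale $K$, and there are at most $n/K$ wins at scale $K$. This bounds the number of trials.

In the bisection phase, each trial multiplies the total weight by at most $3/4$. The final weight of level $k$ is $2^{-W_k-X_k}$. Therefore

$$W_k+X_k\ge n\log_2(4/3)-\log_2(J+1)\ge n/4.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 4.2

Put $j=k^*+1\le J$. The rate $\rho$ is infeasible at level $j$. Let $\mathcal K$ consist of all slow high channels, together with

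- all fast high channels, if $j\ge0$;
- the fast high channels with $v_i\ge\rho\ell_j$, if $j<0$.

Given a policy $\pi$, let $\pi'$ simulate it with one change. Whenever $\pi$ requests a channel of $\mathcal K$, the policy $\pi'$ waits and reports "busy" to $\pi$.

*Step 1: the cost of making $\mathcal K$ busy.* Condition on the private randomness and on all channels outside $\mathcal K$. The simulated requests to $\mathcal K$ in slots $1,\dots,t$ are then fixed. If each requested channel really is busy in the requested slot, then $S_\pi(t)=S_{\pi'}(t)$.

Suppose that channel $i$ is requested $n_i\ge1$ times. By (B1), it is busy on all these occasions with probability at least $e^{-n_ih_i}$. It is also busy in all $t$ slots with probability at least $e^{-h_i-t\eta_i}$. So all the requests are busy with probability at least $\exp(-\sum_i c_i)$, where the sum is over the requested channels and

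$$c_i=\min\{n_ih_i,\ h_i+t\eta_i\}.$$

At most $t$ channels are requested, so the slow ones contribute at most $H_s$. The fast ones with $h_i<2^{j+1}$ contribute at most $t2^{j+1}$. Let $\mathcal I$ be the set of fast channels in $\mathcal K$ with $h_i\ge2^{j+1}$. We claim that

$$\sum_{i\in\mathcal I}\eta_i\le2^{j+1}.\tag{6}$$

For $j\ge0$, this follows from the failure of (5). For $j<0$, every $i\in\mathcal I$ has $q_i\ge1-e^{-2/\ell_j}\ge1/\ell_j$. If $\sum_{\mathcal I}\gamma_i\ge1$, an admissible vector of total mass 1 on $\mathcal I$ would satisfy (4). Hence the vector equal to $\gamma_i$ on $\mathcal I$ and zero elsewhere is admissible. The failure of (4) now gives $\sum_{\mathcal I}a_i<2^j\le1/2$. So $\eta_i\le2a_i$ on $\mathcal I$, and (6) follows.

Fast channels have $h_i<D\eta_i$. Their total contribution is therefore at most

$$t2^{j+1}+(D+t)2^{j+1}\le3D2^j=H_f.$$

Removing the conditioning gives

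$$P[S_\pi(t)<F]\ge e^{-H_s-H_f}\,P[S_{\pi'}(t)<F].\tag{7}$$

*Step 2: the other channels deliver little.* The channels that are not high deliver at most $\rho t$ bits in total. High channels outside $\mathcal K$ exist only when $j<0$. They are fast and have $v_i<\rho\ell_j$.

For such a channel, let $\nu_i$ be the expected number of sensings by $\pi'$ in $t$ slots, and let $y_i$ be the expected number that succeed. Each success is the previous observation of at most one sensing. Thus (B1) gives $y_i\le q_i\nu_i+(1-\gamma_i)y_i$. Stationarity gives $y_i\le q_it$. Hence

$$r_iy_i\le t\,x_iq_iv_i,\qquad\text{where }x_i=\min\{\gamma_i,\nu_i/t\}.$$

This $x$ is admissible, so the failure of (4) gives $\sum_ir_iy_i\le\rho t$. Altogether, $\mathbb E[S_{\pi'}(t)]\le2\rho t<4\beta F$. Markov's inequality and (7) finish the proof. $\blacksquare$

## Appendix C: Proof of Proposition 4.3

Call a channel *solid* in a round if it is available in every slot of that round. For a slow channel, the identity $p_ib_i=(1-p_i)a_i$ gives, for every integer $d\ge1$,

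$$1-p_i(1-b_i)^d\le(1-p_i)(1+a_id)\le e^{-h_i+\eta_id}.\tag{8}$$

*Step 1: every slow channel satisfies*

$$P[i\text{ is solid in no round}]\le e^{-h_i-t\eta_i}.\tag{9}$$

Let $z=\eta_iR$, so that $h_i\ge8z$. By (8), the channel fails to be solid in round 1 with probability at most $e^{-h_i+z}$.

From either state at the end of a round, the channel is solid two rounds later with probability at least $(1-e^{-z})(1-b_i)^{2R}$. Indeed, from the busy state it suffices to become available during the next round and then remain so. Since $b_i=a_i/(e^{h_i}-1)$ and $e^y-1\ge ye^{y/2}$ for $y\ge0$,

$$2b_iR\le\frac{2z}{e^{8z}-1}\le\frac{e^{-4z}}4 .$$

The probability of not being solid two rounds later is thus at most

$$e^{-z}+(1-e^{-z})\,2b_iR\le e^{-z}(1+z/4)\le e^{-3z/4}.$$

Apply this to rounds 3 and 5, using the Markov property. The left side of (9) is at most $e^{-h_i-z/2}$, and $R/2\ge t$ gives (9).

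*Step 2: one solid channel suffices.* Condition on the complete trajectories of the channels in $A$. Suppose that some $i_0\in A$ is solid in some round and that $h_{i_0}\ge2^k$, where $-\log_2L\le k\le J$. We show that this round delivers fewer than $F$ bits with conditional probability at most

$$\exp(-5L2^k).\tag{10}$$

The channels outside $A$ remain independent and stationary. Below, "the past" means the observations made in this round.

Channel $i_0$ never dies in this round. So every slot of a trial at a level $j\le k$ senses a high channel, and such a trial delivers at least $\rho\ell_j$ bits if it is won. If the round fails, then $W_k<L$. Lemma 4.1 with $n=32L$ then gives $X_k>7L$.

Call a trial at level $j$ *unlucky* if at least $10\ell_j$ channels outside $A$ die in it. In a lost trial that is not unlucky, at least $10\ell_j$ channels of $A$ die. Such trials have total scale at most $t/10\le L$. Failure therefore implies $Z\ge6L$, where $Z$ is the total scale of the unlucky trials at levels $\ge k$ in the phase containing $k$.

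Within a trial, the SU changes channel only after a death. When it takes up a channel $i\notin A$, that channel is unsensed or was last seen available. By (B2) and (8), with $d=40\ell_j\le R$, it dies in this trial with conditional probability at most $e^{-h_i/2}\le\exp(-2^{j-1})$. In an unlucky trial, the first $10\ell_j$ channels taken up outside $A$ all die. Given the past, the trial is thus unlucky with probability at most $e^{-5w}$, where $w=2^j\ell_j\ge1$.

For $j\ge k$ we have $2^k\ell_j\le w$. Using $e^y-1\le ye^y$,

$$\mathbb E\big[\exp(2^k\ell_j\mathbf 1_{\text{unlucky}})\mid\text{past}\big]\le1+2^k\ell_je^{-4w}\le\exp(e^{-4}2^k\ell_j).$$

The phase has total scale at most $33L$, and $33e^{-4}<1$. The resulting exponential supermartingale gives $\mathbb E\exp(2^kZ)\le\exp(2^kL)$. Markov's inequality proves (10).

*Step 3: summation.* Slow channels satisfy $h_i+t\eta_i\le2h_i$. By (9) and independence, the probability that no channel of $A$ with $h_i\ge1/L$ is ever solid is at most $e^{-H_s+2t/L}=e^{2\beta-H_s}$.

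Otherwise, let $k\ge-\log_2L$ be the largest value of $\lfloor\log_2h_i\rfloor$ among the channels of $A$ that are solid in some round. A given value of $k$ requires two independent events.

- No channel of $A$ with $h_i\ge2^{k+1}$ is ever solid. By (9), this has probability at most $\exp(-H_s+4t2^k)$.
- Some channel of $A$ with $h_i<2^{k+1}$ is solid in one of the five rounds. Since $p_i\le h_i$, this has probability at most $10t2^k$.

By (10) and $t\le L$, the values $k\le J$ contribute at most

$$e^{-H_s}\sum_{k\ge-\log_2L}10t2^ke^{-L2^k}=10\beta e^{-H_s}\sum_{u\ge0}2^ue^{-2^u}\le8\beta e^{-H_s}$$

to the failure probability. If $k>J$, then $J=2^t$ by (3), and (10) at level $J$ bounds the conditional failure probability by $\zeta(t)$. Finally, $e^{2\beta}+8\beta\le e^{10\beta}$. $\blacksquare$

## Appendix D: Proof of Proposition 4.4

We first bound the loss from revisiting a channel before it has had time to change.

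**Lemma D.1.** *Let $\gamma\in(0,1]$. At each of finitely many ticks $s$, let a ring occur independently with probability $x_s\le\gamma$, and let $u_s\in[0,1/2]$ be fixed. Let $\tau_s$ be the number of ticks since the previous ring, or $\infty$ if there was none. Then*

$$\mathbb E\prod_{s\text{ a ring}}\Big(1-u_s\big(1-(1-\gamma)^{\tau_s}\big)\Big)\le\exp\Big(-\tfrac12\sum_sx_su_s\Big).$$

*Proof.* Introduce a flag that is initially on. At the start of each tick it is switched on with probability $\gamma$, independently of everything else. It is switched off just after each ring. Given the rings, its values at the rings are independent, and it is on at ring $s$ with probability $1-(1-\gamma)^{\tau_s}$. The left side is therefore the expectation of the final value of

$$\Pi_s=\prod_{s'<s}\big(1-u_{s'}\mathbf 1\{\text{ring at }s'\text{ with the flag on}\}\big).$$

Put $Z_s=\mathbb E\Pi_s>0$ and $\phi_s=\mathbb E[\Pi_s\mathbf 1\{\text{flag on at }s\}]/Z_s$. Then

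$$Z_{s+1}=Z_s(1-\phi_sx_su_s),\qquad \phi_{s+1}Z_{s+1}=\gamma Z_{s+1}+(1-\gamma)(1-x_s)\phi_sZ_s.$$

Hence $\phi_{s+1}\ge\gamma+(1-\gamma)^2\phi_s$. Since $\phi_1=1$ and $\gamma+(1-\gamma)^2/2\ge1/2$, every $\phi_s\ge1/2$. The recursion for $Z_s$ gives the claim. $\blacksquare$

If $k^*=-\log_2M-1$, then $H_f=3\beta$ and there is nothing to prove. Otherwise write $k=k^*$ and $n=8M$. We show that the phase containing $k$ delivers fewer than $F$ bits with probability at most

$$\exp(-n2^k).\tag{11}$$

This suffices, because $n\ge6D$, and because $k=J$ forces $J=2^t$ by (3).

The phase starts at a fixed time and uses no earlier observations, so we may regard it as starting from stationarity. Each of its levels $j\le k$ has $\rho_j\ge\rho$. A won trial at such a level delivers at least $\rho\ell_j$ bits. If the phase runs to completion and fails, then $W_k<L$, and Lemma 4.1 gives

$$X_k\ge n/4-L\ge3n/16.\tag{12}$$

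We take a union bound over the complete sequences $\sigma$ of wins and losses that satisfy (12). Each $\sigma$ determines the level of every trial. Its *scripted run* performs trials at these levels whatever their outcomes. The real run has outcomes $\sigma$ only if the scripted run loses every trial that $\sigma$ marks as lost.

*Case 1: $k<0$.* First ignore the cutoff. Fix $\sigma$ with $m$ losses and condition on all rings of its scripted run.

Consider a ring of channel $i$ in a marked trial with quota $Q$. Let $\xi=0$ if its visit is skipped or meets the quota. Otherwise let $\xi=e^{-G/Q}$, where $G$ is the number of bits that the visit delivers. If all marked trials are lost, the product of these variables is at least $e^{-m}$.

A successful look starts a run of $Y\ge1$ available slots, where $Y$ is geometric with parameter $b_i$. With $y=r_i/Q$,

$$1-\mathbb Ee^{-yY}=1-\frac{b_i}{e^y-1+b_i}\ge\frac y{y+b_i}\ge\frac12\min\{1,v_i/Q\},$$

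since $b_i\le\gamma_i$. Every tick takes at least one slot. If the previous ring of $i$ was $\tau$ ticks ago, (B3) therefore gives

$$\mathbb E[\xi\mid\text{past}]\le1-u\big(1-(1-\gamma_i)^\tau\big),\qquad u=\tfrac12q_i\min\{1,v_i/Q\}.$$

Multiply these bounds in chronological order, and then average over the rings. Rings of different channels are independent, so Lemma D.1 applies to each channel, with $u=0$ outside the marked trials. By (4), each tick of a marked trial at level $j$ has $\sum_ix_iu_i\ge1/(2\ell_j)$, and the trial has $64\ell_j$ ticks. Thus

$$P[\sigma]\le e^m e^{-16m}=e^{-15m}.$$

By (12), $m\ge X_k/\ell_k\ge\frac3{16}n2^k$. As $n2^k\ge8$, we have $m\ge2$. By Lemma 4.1, $\sigma$ has length at most $2m+8\le6m$. Complete sequences form a prefix-free set, so at most $2^{6m}$ of them have $m$ losses. The failure probability without the cutoff is at most

$$\sum_{m\ge3n2^k/16}2^{6m}e^{-15m}\le2\exp\big(-\tfrac{15}8n2^k\big).$$

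It remains to bound the cutoff. There are at most $72n$ ticks. Given the past, the number $Z$ of rings in a tick satisfies $\mathbb Ee^Z\le e^{e-1}$. So there are more than $200n$ rings with probability at most $e^{-70n}$. Each visit contains at most two busy slots, and a trial at level $j$ contains at most $\ell_j$ successful slots. With at most $200n$ rings, the phase takes at most $72n+400n+9n/8<500n$ slots. Adding $e^{-70n}$ to the last display and using $n2^k\ge8$ proves (11).

*Case 2: $k\ge0$.* This phase is never cut off. Fix $\sigma$. The channel of each look in its scripted run is then deterministic. Call a look at a level $j\ge k$ *stale* if its channel has $\eta_i\tau_i<2^k/16$. By the selection rule, the same inequality then holds for all $i\in\mathcal E_j(\rho_j)$.

Let each stale look charge $\eta_i2^{-k}$ to the preceding look at each $i\in\mathcal E_j(\rho_j)$. By (5), it charges at least 1 in total. A given look at channel $i$ is charged fewer than $2^k/(16\eta_i)$ times, so it receives at most $1/16$. There are at most $1024n$ looks, and hence at most $64n$ stale ones.

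By (12), the marked trials at levels $\ge k$ contain at least $192n$ looks. At least $128n$ of these are not stale. By (B3) and $1-\gamma_i\le e^{-\eta_i}$, such a look fails with conditional probability at most $e^{-\psi(\eta_i\tau_i)}$, where

$$\psi(y)=-\ln(1-q_i+q_ie^{-y}).$$

The function $\psi$ is increasing and concave, with $\psi(0)=0$. Since $h_i\ge2^k\ge1$, we have $\psi(h_i)\ge h_i-\ln2\ge h_i/4$. Thus $\psi(y)\ge\min\{y,h_i\}/4$, and $\psi(\eta_i\tau_i)\ge2^k/64$.

It follows that $P[\sigma]\le\exp(-2n2^k)$. Summing over at most $2^n$ sequences proves (11). $\blacksquare$

## Appendix E: Proof of Theorem 3.1 and Corollary 3.2

We first show that, from any fixed starting time,

$$P[\text{block }t\text{ delivers fewer than }F\text{ bits}]\le(1+\varepsilon)\delta^*(F,t)+\zeta(t).\tag{13}$$

If $k^*=J$, this follows from Proposition 4.4. Otherwise, note that the two parts start at fixed times and use disjoint channels, so they are independent. By Propositions 4.2–4.4, both fail with probability at most

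$$e^{13\beta-H_s-H_f}+\zeta(t)\le\frac{e^{13\beta}}{1-4\beta}\,\delta^*(F,t)+\zeta(t).$$

Since $\beta\le\varepsilon/64$, the coefficient is at most $e^{18\beta}\le1+\varepsilon$.

For a general $t$, let $t'$ be the power of two in $[t,2t)$. Block $t'$ ends by time $2Bt'\le4Bt$. Both $\delta^*(F,\cdot)$ and $\zeta$ are nonincreasing, so (13) gives (2) with $C=4B$.

For part 1 of the corollary, put $V=\lceil T(U,F)/C\rceil$. For every integer $t\ge0$, we have $P[V>t]\le2P[T(\pi,F)>t]+\zeta(t)$. Multiplying by $(t+1)^m-t^m$ and summing gives

$$\mathbb E[V^m]\le2\,\mathbb E[T(\pi,F)^m]+\sum_{t\ge0}(t+1)^m\zeta(t).$$

The sum is finite and $T(\pi,F)\ge1$, which proves part 1.

Part 2 is (2) applied at the stated maximum, where $\zeta$ is at most $\varepsilon\delta$.

For part 3, use $\mathbb Ee^{-\theta S}=\int_0^\infty\theta e^{-\theta F}P[S<F]\,dF$. Then (2) gives

$$\mathbb Ee^{-\theta S_U(Ct)}\le2\,\mathbb Ee^{-\theta S_\pi(t)}+\zeta(t)\le3\,\mathbb Ee^{-\theta S_\pi(t)}$$

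for all large $t$, because $S_\pi(t)\le r_{\max}t$. Take logarithms, and use the monotonicity of $S_U$ between multiples of $C$. $\blacksquare$

## Appendix F: Proof of Theorem 3.3

Let $V_t=\max_\pi\mathbb E[S_\pi(t)]$. By stationarity, running one policy after another gives $V_{s+t}\ge V_s+V_t$. Hence $V_t/t\to g:=\sup_tV_t/t>0$, and $g^*\le g$.

The policy $U^*$ has a stage of $2Bt$ slots for each $t=1,2,4,\dots$. Put $\kappa=\lceil\sqrt t\rceil$. To *cruise* is to repeat a policy that attains $V_\kappa$, restarting it every $\kappa$ slots. The first half of the stage cruises. If that half delivers at least $2gt/\varepsilon$ bits, the second half also cruises. Otherwise the second half runs block $t$.

If $F>2gt/\varepsilon$, Markov's inequality gives $\delta^*(F,t)\ge1-\varepsilon/2$, so the right side of (13) is at least 1. If $F\le2gt/\varepsilon$, the stage can fail only if block $t$, run from the midpoint on the same channel trajectories, fails. Thus (13) holds for each stage. As in Appendix E, this gives (2) with $2C$.

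The first half of stage $t$ has mean delivery $(1-o(1))gBt$. It consists of $O(t/\kappa)$ segments, each delivering $O(\kappa)$ bits. The joint channel chain is finite, irreducible and aperiodic, so the covariances of these segments decay geometrically with their separation. The variance is therefore $O(\kappa t)=o(t^2)$, with constants that may depend on the instance.

Since $B\ge4/\varepsilon$, Chebyshev's inequality shows that block $t$ is run with probability $o(1)$. The first $s$ slots of the stage thus deliver at least $gs-o(t)$ bits in expectation, uniformly in $s\le2Bt$. Summing over the stages gives $\mathbb E[S_{U^*}(s)]/s\to g$. In particular, $g=g^*$. $\blacksquare$

## Appendix G: Proof of Theorem 5.1

All three constructions use the rates $r_j=(n+1)^{-j}$, with $n=Ct$ in parts 1 and 3. Delivering $r_j$ bits within $n$ slots then requires a successful slot at some rate $r_i$ with $i\le j$.

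*Part 1.* Let $N=8C+1$, and choose $t\ge2$ with $\zeta(t)\le\varepsilon$. Give channel $j$ the availability $p_j=2^{j-N}/t$. Staying on channel $j$ shows that $1-\delta^*(r_j,t)\ge tp_j/2$. Also, $\varepsilon+\zeta(t)\le tp_j/4$ for every $j$.

Suppose that a policy satisfies (2), and let $\nu_i$ be the expected number of its first $n$ slots spent on channel $i$. It delivers $r_j$ bits in these slots with probability at least $tp_j/4$. That probability is at most $\sum_{i\le j}p_i\nu_i$. Hence

$$t/4\le\sum_{i\le j}2^{i-j}\nu_i\qquad\text{for every }j.$$

Summing over $j$ gives $Nt/4\le2Ct$, a contradiction.

*Part 2.* Let $N=2^{n+1}$, $G=n+3$ and $1-p_j=\exp(-G^j)$. Once its private randomness is fixed, the first $n$ slots of a policy form a decision tree with fewer than $2^n$ sensing nodes. Some channel $j$ is therefore absent from the tree with probability at least $1/2$.

When $j$ is absent, the policy fails on $F=r_j$ if every sensing of a channel $i<j$ finds it busy. This happens with probability at least $y=\exp(-nG^{j-1})$. On the other hand, $\delta^*(r_j,1)\le\exp(-G^j)\le y/8$. Thus

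$$P[T(\pi,r_j)>n]\ge y/2\ge2\delta^*(r_j,1)+\exp(-G^N).$$

Finally, $G^N\le2^{2^{3n}}$, because $\log_2(n+3)\le2^{2n-1}$.

*Part 3.* Let $G=2^{9C+2}$. Draw $\Gamma\in\{1,\dots,G\}$ with probabilities $\mu_j$ proportional to $16^{-j}$. Choose $t\ge2$ with $\zeta(t)\le\mu_G/30$. There are $G$ groups of $t$ channels, and group $j$ has rate $r_j$. Each group $j\ge\Gamma$ contains exactly one available channel, placed uniformly and independently. All other channels are busy. For now, the states do not change with time.

Scanning group $j$ shows that $\delta^*(r_j,t)\le P[\Gamma>j]\le\mu_j/15$. We claim that every policy $\pi$ has some $j$ with

$$P[T(\pi,r_j)>Ct]>\mu_j/5.\tag{14}$$

Suppose not. Call a group *found* if an available channel in it is sensed within $Ct$ slots. Let $E_j$ be the event that $j$ is the least found group. Then $P[E_j\mid\Gamma=j]\ge4/5$ for all $j$.

Fewer than $2C$ groups have more than $t/2$ distinct channels sensed. Until that point, each newly sensed channel of a group is available with conditional probability at most $2/t$. So, given $\Gamma$, the number $Z$ of found groups has mean at most $4C$. Hence

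$$P[E_j,\ Z\le8C\mid\Gamma=j]\ge3/10.$$

Let $\widetilde P$ be the law under which each group independently has one uniformly placed available channel with probability $1/2$, and none otherwise. Compare the probability of a transcript under $\widetilde P$ with its probability given $\Gamma=j$.

- A found group contributes $1/(2t)$, against at most $1/t$.
- An unfound group with $m$ distinct sensed channels contributes $1-m/(2t)\ge2^{-m/t}$, against at most 1.

The numbers $m$ sum to at most $Ct$. Therefore $\widetilde P[E_j]\ge\frac3{10}2^{-9C}>1/G$ for every $j$. This is impossible, since the events $E_j$ are disjoint, and (14) follows. So every policy violates (2), with $\varepsilon=1$, by more than $\mu_G/30$.

Now redraw the whole configuration independently with probability $\gamma>0$ in each slot. The process is jointly stationary, and each channel is a two-state Markov chain with transition probabilities in $(0,1)$. Under any policy, the probability of any event in the first $Ct$ slots changes by at most $Ct\gamma$. The violation persists if $3Ct\gamma\le\mu_G/30$. $\blacksquare$
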